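# Linear convergence of hybrid three-term conjugate gradient methods under local Polyak–Łojasiewicz and Dini conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Liao, Yin and Jian proposed a family of hybrid three-term conjugate gradient methods and proved that $\liminf_k\|g_k\|=0$ under the weak Wolfe line search, a bounded level set and a Lipschitz gradient. In this paper, that theorem is strengthened without adding restarts or restricting the conjugate parameter or the Wolfe constants. Suppose in addition that, near each stationary accumulation point, the objective is $C^2$ and satisfies a Polyak–Łojasiewicz inequality. We prove that the whole sequence then converges to one stationary point, faster than any power of $1/k$. If the Hessian is Dini continuous near that point, the function values converge Q-linearly and the iterates R-linearly. Nondegenerate saddle points and non-isolated minimizers are allowed. For Armijo constants below $1/2$, the Dini condition is sharp: every other modulus of continuity admits a strongly convex counterexample in two variables. The results apply to Morse functions with bounded level sets and locally Hölder Hessians, and to an image restoration model.

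**Keywords** Hybrid three-term conjugate gradient method · Weak Wolfe line search · Polyak–Łojasiewicz inequality · Linear convergence · Image restoration

**Mathematics Subject Classification** 49M37 · 65K10 · 90C30

## 1 Introduction

Consider the unconstrained problem $\min_{x\in\mathbb R^n}f(x)$, where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method (CGM) generates points $x_{k+1}=x_k+\alpha_kd_k$, classically with $d_1=-g_1$ and $d_k=-g_k+\beta_kd_{k-1}$. The Hestenes–Stiefel (HS) [1], Fletcher–Reeves (FR) [2] and Dai–Yuan (DY) [3] parameters are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

Here $g_k=g(x_k)$, $y_{k-1}=g_k-g_{k-1}$, and $\|\cdot\|$ is the Euclidean or spectral norm. We also write $f_k=f(x_k)$ and $s_{k-1}=x_k-x_{k-1}$. The step-length $\alpha_k>0$ is required to satisfy the weak Wolfe conditions

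$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1.\tag{1}$$

Dai and Yuan proved $\liminf_k\|g_k\|=0$ under (1) for the DY method [3] and for its hybrid with the HS method [4]. Jiang, Liao, Yin and Jian [5] then introduced a family of hybrid three-term CGMs (FHTTCGMs) containing an arbitrary conjugate parameter. Their main theorem [5, Theorem 1] gives the same conclusion when the level set is bounded and the gradient is Lipschitz. It gives neither convergence of the iterates nor a rate.

Stronger conclusions usually rely on keeping the angle between $d_k$ and $-g_k$ away from $\pi/2$. Absil, Mahony and Andrews [6] assume this to prove convergence of Wolfe iterates for analytic functions. Restart tests enforce such control in the CGMs of Chan-Renous-Legoubin and Royer [7], Neumaier, Kimiaei and Azmi [8], and Mohammad et al. [9]. These papers obtain complexity bounds, and [8] also obtains linear convergence to strong local minimizers. The FHTTCGMs contain no such test.

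Less is known about methods of FR or DY type without restarts. For convex quadratics, exact line searches and an arbitrary initial descent direction, Powell [10] showed that the method either terminates or converges only linearly. For the FR method with exact line searches on smooth strongly convex functions, Das Gupta, Freund, Sun and Taylor [11] proved a non-asymptotic bound whose contraction factor tends to one. Riahi and Al Qattan [12] report a linear rate for strong Wolfe steps under hypotheses that include bounds on the Hessian eigenvalues. Theorem 3 below shows that such bounds alone do not suffice for the FR method. We know of no earlier linear convergence theorem that covers the FHTTCGMs with all weak Wolfe steps.

The contributions of this paper are as follows. The first three assume, as in [5], a bounded level set and a Lipschitz gradient.

- The theorem of [5] is extended from $0<\eta<1$ to all $\eta\ge0$, where $\eta$ is the weight of the third term (Theorem 1).
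- If $f$ is $C^2$ and satisfies a Polyak–Łojasiewicz (PL) inequality near each stationary accumulation point, then the whole sequence converges, and $\|g_k\|=O(k^{-\nu})$ for every $\nu>0$ (Theorem 2(i)).
- If, moreover, the Hessian is Dini continuous near the limit, then the convergence is linear. The sufficient descent and angle conditions then hold at every iteration, although the algorithm does not enforce them (Theorem 2(ii)).
- For $\delta<1/2$, no non-Dini modulus of continuity guarantees linear convergence of the family, even for strongly convex functions (Theorem 3).

Section 2 recalls the algorithm and explains the idea of the proof. Section 3 treats descent and global convergence, and Section 4 proves the main theorem. Section 5 contains the counterexample and the applications. Section 6 concludes.

## 2 Motivation and algorithm

The search direction of [5] is $d_1=-g_1$ and, for $k\ge2$,

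$$d_k=-g_k+(1-\lambda_k)\beta_k^{\rm new}d_{k-1}+\lambda_k\theta_kg_{k-1},\tag{2}$$

where

$$\beta_k^{\rm new}=\max\{0,\min\{\beta_k,\beta_k^{\rm DY}\}\},\qquad \lambda_k=\frac{|g_k^Td_{k-1}|}{\|g_k\|\|d_{k-1}\|},\qquad \theta_k=-\eta\frac{g_k^Tg_{k-1}}{\|g_{k-1}\|^2}.$$

**Algorithm 1 (FHTTCGMs [5], with $\eta\ge0$).**

**Step 0.** Choose $x_1$, $\eta\ge0$ and $0<\delta<\sigma<1$. Put $k=1$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** If $k=1$, put $d_1=-g_1$. Otherwise choose any real $\beta_k$ and form $d_k$ by (2).

**Step 3.** Take any $\alpha_k>0$ satisfying (1), put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

Only infinite runs are considered. We use the notation

$$G_k=\|g_k\|,\quad D_k=-g_k^Td_k,\quad v_k=\frac{d_k}{D_k},\quad V_k=\|v_k\|,\quad \rho_k=g_k^Tv_{k-1},\quad \ell_k=\|s_{k-1}\|V_{k-1}.$$

Thus $g_k^Tv_k=-1$, and $1/(G_kV_k)$ is the cosine of the angle between $d_k$ and $-g_k$. The number $\rho_k$ is the relative residual of the line search. It vanishes for an exact step.

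Two observations motivate the analysis. First, for $f(x)=\frac12x^TAx$ with $A$ positive definite, the FR method with exact line searches conserves

$$2f_kV_k^2+g_k^TA^{-1}v_k.$$

This identity is closely related to the error formulas of Hestenes and Stiefel [1]. It keeps $f_kV_k^2$ bounded, which yields an angle condition.

Second, an inexact step perturbs this quantity by $O(|\rho_k|)$, and these perturbations need not be summable. In (2), however, $\lambda_k=|\rho_k|/(G_kV_{k-1})$, so the same residual also damps the previous direction. We shall show that the damping outweighs the perturbation whenever the conserved quantity is large.

## 3 The descent property and global convergence

The first lemma refines [5, Lemma 1]. Recursions for $V_k^2$ go back to [3]. The key additional estimate is (5), which bounds the residual by the damping.

**Lemma 1** *Algorithm 1 gives $D_k>0$ for all $k$. For each $k\ge2$ there are $t_k\in[0,1]$ and $e_k\perp g_k$ such that, with $\gamma_k=1-t_k$,*

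$$v_k=\gamma_kv_{k-1}-(1+\gamma_k\rho_k)\frac{g_k}{G_k^2}+e_k,\qquad \|e_k\|\le\frac{\eta t_k}{2G_k},\tag{3}$$

$$V_k^2\le\gamma_kV_{k-1}^2+\frac{1+\eta^2t_k/4}{G_k^2},\tag{4}$$

$$(1-\sigma)|\rho_k|\le t_kG_kV_{k-1},\tag{5}$$

$$\frac{G_k^2}{1+|\rho_k|}\le D_k\le\frac{1+\eta}{1-\sigma}G_k^2.\tag{6}$$

*Proof* We have $D_1=G_1^2>0$. Suppose that $D_{k-1}>0$. By (1), $\rho_k\ge-\sigma$, so $d_{k-1}^Ty_{k-1}=D_{k-1}(1+\rho_k)>0$. Put $\xi=(1-\lambda_k)\beta_k^{\rm new}D_{k-1}/G_k^2$. Since $0\le\beta_k^{\rm new}\le\beta_k^{\rm DY}$,

$$\xi\ge0,\qquad \xi(1+\rho_k)\le1-\lambda_k.$$

Let $\hat g$ be the orthogonal projection of $g_k$ onto the span of $g_{k-1}$, and let $c=\|\hat g\|^2/G_k^2\in[0,1]$. Then (2) reads $d_k=-g_k+\xi G_k^2v_{k-1}-\eta\lambda_k\hat g$, and hence

$$D_k/G_k^2=1-\xi\rho_k+\eta\lambda_kc\ \ge\ \xi+\lambda_k(1+\eta c).\tag{7}$$

The middle expression is positive if $\xi=0$, and the last one is positive if $\xi>0$. Therefore $D_k>0$.

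Set $a=G_k^2/D_k$ and $\gamma_k=a\xi\ge0$. Multiplying (7) by $a$ gives

$$t_k=1-\gamma_k\ge a\lambda_k(1+\eta c)\ge0,\qquad a(1+\eta\lambda_kc)=1+\gamma_k\rho_k\ge1-\sigma.$$

The second relation implies (6). Since $\lambda_k\le1$, the two together give $t_k\ge(1-\sigma)\lambda_k$, which is (5).

Dividing $d_k$ by $D_k$ gives the identity in (3) with $e_k=-a\eta\lambda_k(\hat g-cg_k)/G_k^2$. The vector $\hat g-cg_k$ is orthogonal to $g_k$ and has norm $G_k\sqrt{c(1-c)}\le G_k/2$. As $a\lambda_k\le t_k$, the bound on $e_k$ follows.

Finally, the component of $v_k$ along $g_k$ is $-g_k/G_k^2$. Its orthogonal component has norm at most $\gamma_kV_{k-1}+t_k\eta/(2G_k)$. Convexity of the square now gives (4). □

We adopt the assumptions of [5].

- **A1** The level set $\Lambda=\{x:f(x)\le f(x_1)\}$ is bounded.
- **A2** There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $\Lambda$.

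Under A1, the values $f_k$ decrease strictly to a finite limit $f_*$. Put

$$\ell_0=(1-\sigma)/L,\qquad E=1+\eta^2/4.$$

The next lemma is Zoutendijk's estimate [13] in our notation.

**Lemma 2** *Under A1–A2, for all $k\ge2$,*

$$\ell_k\ge\ell_0,\qquad f_{k-1}-f_k\ge\delta\frac{\|s_{k-1}\|}{V_{k-1}}=\delta\frac{\ell_k}{V_{k-1}^2}.\tag{8}$$

*Proof* The curvature condition gives $1-\sigma\le1+\rho_k=y_{k-1}^Tv_{k-1}\le L\ell_k$. The second assertion is the first condition of (1), because $\alpha_{k-1}D_{k-1}=\|s_{k-1}\|/V_{k-1}$. □

**Theorem 1** *Under A1–A2, Algorithm 1 satisfies $\liminf_k\|g_k\|=0$ for every $\eta\ge0$.*

*Proof* Otherwise $G_k\ge\varepsilon>0$ for all $k$. Then (4) and $V_1=1/G_1$ give $V_k^2\le Ek/\varepsilon^2$. But (8) gives $\sum_kV_k^{-2}<\infty$, a contradiction. □

## 4 Convergence of the iterates and the linear rate

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. For such a function $\omega(t)/t$ is nonincreasing, so $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. A map $H$ *has modulus* $\omega$ if $\|H(x)-H(y)\|\le\omega(\|x-y\|)$. Every continuous map on a closed ball has a modulus. We call $\omega$ a *Dini modulus* if

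$$\int_0^1\frac{\omega(t)}t\,dt<\infty.$$

All Hölder moduli are Dini moduli.

**Definition 1** A stationary point $\bar x$ is *regular* if there are $\mu>0$ and a closed ball $B$ of positive radius centered at $\bar x$ such that $f$ is $C^2$ near $B$ and the PL inequality [14]

$$\|g(x)\|^2\ge2\mu\,(f(x)-f(\bar x))$$

holds on $B$. It is *Dini regular* if $B$ can be chosen so that $\nabla^2f$ also has a Dini modulus on $B$.

A stationary point of a $C^2$ function with nonsingular Hessian is regular, whatever the signs of the eigenvalues. Indeed, near it $\|g(x)\|\ge c\|x-\bar x\|$ and $|f(x)-f(\bar x)|\le C\|x-\bar x\|^2$. At local minimizers of $C^2$ functions, regularity is equivalent to the Morse–Bott property [15], so manifolds of minimizers are also allowed.

Let $S$ be the set of stationary accumulation points of $\{x_k\}$. Under A1–A2 it is compact, and it is nonempty by Theorem 1. Our additional assumption is the following.

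- **A3** Every point of $S$ is regular.

Assumptions A1–A3 are in force in Lemmas 3–5. Define

$$r_k=\sqrt{2(f_k-f_*)},\qquad z_k=r_kV_k.$$

Then $r_k$ decreases strictly to zero. By (8) and (4),

$$0<r_k^2V_{k-1}^2\le z_{k-1}^2-2\delta\ell_k,\tag{9}$$

$$z_k^2\le z_{k-1}^2-2\delta\ell_k+Er_k^2/G_k^2.\tag{10}$$

Our aim is to bound $z_k$. We first make the local constants uniform. Below, $B(x,R)$ denotes a closed ball.

**Lemma 3** *There are $\mu,R,\varepsilon_0>0$, a modulus $\omega$ and an index $k_0$ such that, for $k\ge k_0$:*

*(a) $G_k^2\ge\mu r_k^2$;*

*(b) if $G_k\le\varepsilon_0$, then on $B(x_k,R)$ the function $f$ is $C^2$, its Hessian has modulus $\omega$, and*

$$\|g(x)\|^2\ge2\mu(f(x)-f_*).\tag{11}$$

*If every point of $S$ is Dini regular, then $\omega$ can be taken to be a Dini modulus.*

*Proof* We have $f=f_*$ on $S$. Choose finitely many balls from Definition 1, centered in $S$, such that the concentric open balls of half the radius cover $S$. Let $O$ be the union of these open balls and $R$ their smallest radius. Let $\mu$ be the smallest PL constant and $\omega$ the sum of the moduli.

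There are $\varepsilon_0$ and $k_0$ such that $k\ge k_0$ and $G_k\le\varepsilon_0$ imply $x_k\in O$. Otherwise a subsequence would converge to a point of $S\setminus O$. This proves (b), and also (a) when $G_k\le\varepsilon_0$. For the other indices, increase $k_0$ until $\mu r_{k_0}^2\le\varepsilon_0^2$. □

The Hessian may be singular or indefinite, so the matrix $A^{-1}$ of Section 2 must be replaced. For a symmetric matrix $A$, let $W(A)$ have the same eigenvectors, with each eigenvalue $a$ replaced by $1/\max\{a,\mu\}$. Then $W=W(A)$ commutes with $A$, and

$$0\prec W\preceq I/\mu,\qquad AW\preceq I,\qquad AW\preceq A/\mu.\tag{12}$$

Moreover,

$$\|W(A)-W(A')\|\le\sqrt n\,\mu^{-2}\|A-A'\|.\tag{13}$$

To see this, let $(a_i,u_i)$ and $(a_j',u_j')$ be orthonormal eigenpairs of $A$ and $A'$. For any scalar function $\phi$, the Frobenius norm satisfies $\|\phi(A)-\phi(A')\|_F^2=\sum_{i,j}(\phi(a_i)-\phi(a_j'))^2(u_i^Tu_j')^2$. Compare the $\mu^{-2}$-Lipschitz function $\phi(a)=1/\max\{a,\mu\}$ with $\phi(a)=a$.

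The following lemma is the perturbed form of the conservation law.

**Lemma 4** *Let $k>k_0$, let $A$ be symmetric, and let $0\le w\le\mu$. Suppose that a ball $B$ contains $x_{k-1}$ and $B(x_k,G_k/\mu)$, and that on $B$ the function $f$ is $C^2$, satisfies (11), and has $\|\nabla^2f-A\|\le w$. Put $J_j=z_j^2+g_j^TW(A)v_j$. Then*

$$J_k\le(1-t_k)J_{k-1}+C_0\big(|\rho_k|+t_k+w\ell_k\big),\tag{14}$$

*where $C_0$ depends only on $\mu,L,\delta,\sigma,\eta$.*

*Proof* Write $W=W(A)$. For $x,x+h\in B$, Taylor's formula gives

$$\begin{aligned}&\|g(x+h)-g(x)-Ah\|\le w\|h\|,\\ &\left|f(x+h)-f(x)-g(x)^Th-\tfrac12h^TAh\right|\le\tfrac w2\|h\|^2.\end{aligned}\tag{15}$$

*Step 1: the PL inequality in the metric $W$.* Let $\Pi$ be the spectral projector of $A$ for the eigenvalues that are at least $\mu$. Put $h=-W\Pi g_k$. Then $\|h\|\le G_k/\mu$ and $Ah=-\Pi g_k$. By (15) and (11),

$$r_k^2-g_k^TW\Pi g_k-\frac{wG_k^2}{\mu^2}\le2\big(f(x_k+h)-f_*\big)\le\frac1\mu\Big(\|(I-\Pi)g_k\|+\frac{wG_k}\mu\Big)^2.$$

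Since $W(I-\Pi)=(I-\Pi)/\mu$ and $w\le\mu$, we obtain

$$r_k^2\le g_k^TWg_k+4wG_k^2/\mu^2.\tag{16}$$

*Step 2: the line search.* Abbreviate $s_{k-1},y_{k-1},v_{k-1},V_{k-1},\ell_k,\rho_k$ to $s,y,v,V,\ell,\rho$. Thus $s=\ell v/V^2$ and $y^Tv=1+\rho$. We estimate

$$T=y^TWv-(r_{k-1}^2-r_k^2)V^2.$$

By (15), $y^TWv\le s^TAWv+w\ell/\mu$ and $s^TAv\le1+\rho+w\ell$. Hence (12) gives

$$y^TWv\le\ell+\frac{w\ell}\mu,\qquad y^TWv\le\frac{1+\rho}\mu+\frac{2w\ell}\mu.\tag{17}$$

Also by (15), $|f_k-f_{k-1}-\frac12(g_{k-1}+g_k)^Ts|\le w\|s\|^2$. This and (8) give

$$(r_{k-1}^2-r_k^2)V^2\ge(1-\rho)\ell-2w\ell^2,\qquad (r_{k-1}^2-r_k^2)V^2\ge2\delta\ell.\tag{18}$$

Let $\bar\ell=1/(2\delta\mu)$. If $\ell\le\bar\ell$, the first inequalities in (17) and (18) yield $T\le\bar\ell|\rho|+(1/\mu+2\bar\ell)w\ell$. If $\ell>\bar\ell$, the second ones yield $T\le(|\rho|+2w\ell)/\mu$. In both cases,

$$T\le(\bar\ell+1/\mu)(|\rho|+2w\ell).\tag{19}$$

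*Step 3: the new direction.* By (4) and Lemma 3(a),

$$z_k^2\le\gamma_kr_k^2V^2+\frac{r_k^2}{G_k^2}+\frac{\eta^2t_k}{4\mu}.$$

By (3) and (12),

$$g_k^TWv_k\le\gamma_kg_k^TWv-\frac{g_k^TWg_k}{G_k^2}+\frac{|\rho|}\mu+\frac{\eta t_k}{2\mu}.$$

Add these inequalities and note that $r_k^2V^2+g_k^TWv=J_{k-1}+T$. Using (16), we get

$$J_k\le\gamma_k(J_{k-1}+T)+\frac{4w}{\mu^2}+\frac{|\rho|}\mu+\frac{(\eta^2+2\eta)t_k}{4\mu}.$$

Now (14) follows from (19), $0\le\gamma_k\le1$ and $w\le w\ell/\ell_0$. □

We cannot simply sum (14), because the iterates are not yet known to stay near one point. The next proof splits the run into blocks. Lemma 4 controls the short blocks, and the long blocks decrease $z_k$ by themselves.

**Lemma 5** *There is a constant $C$ such that*

$$z_k\le C\exp\Big(C\int_{r_k}^{r_1}\frac{\omega(t)}t\,dt\Big)\qquad\text{for all }k.\tag{20}$$

*Proof* *Step 1: blocks.* Put

$$K=\sqrt{E/(\delta\ell_0)},\qquad m_k=\frac{\|s_{k-1}\|}{r_{k-1}}=\frac{\ell_k}{z_{k-1}},\qquad M(i,j)=\sum_{i<k\le j}m_k.$$

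Call an index $k\ge k_0$ *inner* if $G_k\le Kr_k$. Since $z_k-z_{k-1}\le(z_k^2-z_{k-1}^2)/(2z_{k-1})$, inequality (10) gives

$$z_k\le z_{k-1}-\delta m_k+\frac{Er_k^2}{2G_k^2z_{k-1}}.\tag{21}$$

Let $k>k_0$. If $k$ is not inner, the last term is at most $\delta\ell_0/(2z_{k-1})\le\delta m_k/2$. In any case it is at most $E/(2\mu z_{k-1})$. We have $1/z_{k-1}\le m_k/\ell_0$, and (9) gives $z_{k-1}^2\ge2\delta\ell_0$. So the last term is always at most $C_1\min\{1,m_k\}$, where

$$C_1=\frac E{2\mu}\max\big\{\ell_0^{-1},(2\delta\ell_0)^{-1/2}\big\}.$$

Given an inner index $p$, let $q$ be the first inner index with $q>p$ and $M(p,q)\ge1$. Put $q=\infty$ if there is none. We call $[p,q]$ a block. The numbers $m_k$ at the inner indices strictly between $p$ and $q$ sum to at most one. Hence (21) gives

$$z_j\le z_i-\tfrac\delta2M(i,j)+2C_1\qquad(p\le i\le j\le q,\ j<\infty).\tag{22}$$

*Step 2: constants.* Define

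$$b=K/\mu,\qquad M_0=1+2(2C_1+b)/\delta,\qquad K'=K+LM_0,\qquad M_1=M_0+K'/\mu.$$

Choose $z_*\ge\max\{1,2b\}$ such that

$$z^2-\Big(\frac{K'}\mu+\frac{C_0K'}{1-\sigma}\Big)z-C_0\ge0\qquad\text{for all }z\ge z_*.\tag{23}$$

None of these constants depends on $k_0$. We may therefore increase $k_0$ so that

$$Kr_{k_0}\le\varepsilon_0,\qquad M_1r_{k_0}\le R,\qquad \omega(M_1r_{k_0})\le\mu.$$

Lemma 3(b) then applies at every inner index $k$. For such $k$, define

$$P_k=z_k^2+g_k^TW(\nabla^2f(x_k))v_k.$$

By (12), $|P_k-z_k^2|\le bz_k$. Finally, put $P_*=(z_*+2C_1)(z_*+2C_1+b)$.

*Step 3: one block.* We claim that there is $C_2$ such that every finite block satisfies

$$\max\{P_q,P_*\}\le\max\{P_p,P_*\}\exp\Big(C_2\int_{r_q}^{r_p}\frac{\omega(t)}t\,dt\Big).\tag{24}$$

Case I: $M(p,q)>M_0$. By (22), $z_q\le z_p-b$. Hence $P_q\le z_q(z_q+b)\le(z_p-b)z_p\le P_p$.

Case II: $z_i<z_*$ for some $p\le i<q$. By (22), $z_q\le z_*+2C_1$, so $P_q\le P_*$.

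Case III: $M(p,q)\le M_0$ and $z_i\ge z_*$ for all $p\le i<q$. Since $r_k$ decreases, for $p\le k\le q$ we have

$$\|x_k-x_p\|\le M_0r_p,\qquad \|x_k-x_q\|\le M_0r_k.$$

The second estimate and A2 give

$$G_k\le Kr_q+LM_0r_k\le K'r_k.\tag{25}$$

Thus Lemma 4 applies for all $p<k\le q$, with

$$B=B(x_p,M_1r_p),\qquad A=\nabla^2f(x_p),\qquad w=\omega(M_1r_p)\le M_1\omega(r_p).$$

By (5), (12) and (25),

$$|\rho_k|\le\frac{K'}{1-\sigma}t_kz_{k-1},\qquad J_{k-1}\ge z_{k-1}^2-\frac{K'}\mu z_{k-1}.$$

Insert these bounds in (14). By (23), the terms containing $t_k$ have a nonpositive sum, so

$$J_k\le J_{k-1}+C_0w\,m_kz_{k-1}.$$

Now $J_p=P_p$, and (13) gives $|P_q-J_q|\le\sqrt n\,\mu^{-2}wKz_q$. Throughout the block, $z_k\le z_p+2C_1\le(1+2C_1)z_p$. Summing over the block, we find a constant $C_3$, independent of the block, such that

$$P_q\le P_p+C_3\,\omega(r_p)z_p.\tag{26}$$

It remains to compare this error with the decrease of $r_k$. By (9), $r_k/r_{k-1}\le\exp(-\delta m_k/z_{k-1})$. Since $M(p,q)\ge1$, it follows that $r_q/r_p\le\exp(-\delta/(z_p+2C_1))$. The inequality $1-e^{-u}\ge u/(1+u)$ for $u\ge0$ then gives

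$$\frac{r_p-r_q}{r_p}\ge\frac\delta{z_p+2C_1+\delta}\ge\frac1{C_4z_p},\qquad C_4=\frac{1+2C_1+\delta}\delta.$$

As $\omega(t)/t$ is nonincreasing,

$$\omega(r_p)z_p\le C_4z_p^2(r_p-r_q)\frac{\omega(r_p)}{r_p}\le C_4z_p^2\int_{r_q}^{r_p}\frac{\omega(t)}t\,dt.$$

Since $z_p\ge2b$, we have $z_p^2\le2P_p$. Thus (26) proves (24) with $C_2=2C_3C_4$.

*Step 4: all blocks.* If there is no inner index, $z_k$ is eventually nonincreasing by (21), and (20) holds. Otherwise, start at the first inner index and form consecutive blocks, each beginning where the previous one ends. They cover all later indices, and the last block may be infinite.

Iterating (24) and using $z_p\le b+\sqrt{\max\{P_p,P_*\}}$ proves (20) at the first index of each block. Inequality (22) extends it to the rest of the block. Increasing $C$ covers the finitely many earlier indices. □

We can now prove the main theorem.

**Theorem 2** *Let $\{x_k\}$ be generated by Algorithm 1 with any $\eta\ge0$, any $0<\delta<\sigma<1$, any parameters $\beta_k$ and any step-lengths satisfying (1). Suppose that A1–A3 hold.*

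*(i) The whole sequence converges to a stationary point $x_*$. Moreover, $\sum_k\|s_k\|<\infty$, and*

$$\|x_k-x_*\|+\|g_k\|=O(k^{-\nu})\qquad\text{for every }\nu>0.$$

*(ii) If $x_*$ is Dini regular, there are $\kappa\in(0,1)$ and $c,C>0$, which may depend on the run, such that for all $k\ge1$,*

$$f_{k+1}-f(x_*)\le\kappa^2\big(f_k-f(x_*)\big),\qquad \|x_k-x_*\|+\|g_k\|\le C\kappa^k,$$

$$g_k^Td_k\le-c\|g_k\|^2,\qquad \|d_k\|\le C\|g_k\|.$$

*Proof* By (8) and (9),

$$\|s_k\|\le\frac{z_k}\delta(r_k-r_{k+1}),\qquad r_{k+1}^2\le\Big(1-\frac{2\delta\ell_0}{z_k^2}\Big)r_k^2.\tag{27}$$

(i) Since $\omega(t)\to0$ as $t\to0$, the integral in (20) is $o(\log(1/r_k))$. So for each $a\in(0,1)$ there is $C_a$ with $z_k\le C_ar_k^{-a}$. We now use the Łojasiewicz length argument, as in [6]. The first inequality in (27) gives

$$\sum_{j\ge k}\|s_j\|\le\frac{C_a}\delta\int_0^{r_k}t^{-a}\,dt=\frac{C_a\,r_k^{1-a}}{\delta(1-a)}.$$

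Hence $x_k$ converges to a point $x_*\in\Lambda$, which is stationary by Theorem 1.

Put $c_a=2\delta\ell_0/C_a^2$. The second inequality in (27) gives $r_{k+1}^2\le(1-c_ar_k^{2a})r_k^2$. Since $(1-u)^{-a}\ge1+au$ for $0\le u<1$, we get $r_{k+1}^{-2a}\ge r_k^{-2a}+ac_a$. Therefore

$$\|x_k-x_*\|=O\big(k^{-(1-a)/(2a)}\big).$$

Here $a$ is arbitrarily small, and $G_k\le L\|x_k-x_*\|$. This proves (i).

(ii) Now $S=\{x_*\}$, so $\omega$ can be chosen to be a Dini modulus. Lemma 5 gives $\bar z=\sup_kz_k<\infty$. By (27),

$$r_{k+1}\le\kappa r_k,\qquad \|x_k-x_*\|\le\frac{\bar z}\delta r_k,\qquad G_k\le\frac{L\bar z}\delta r_k,$$

where $\kappa^2=1-2\delta\ell_0/\bar z^2\in(0,1)$. These are the asserted rates. The last inequality also bounds $G_kV_k$ and $|\rho_k|\le G_kV_{k-1}$ by $L\bar z^2/\delta$. The estimates on $d_k$ follow from (6), $\|d_k\|=D_kV_k$ and $d_1=-g_1$. □

**Remark 1** For the DY direction itself, the identity in (3) holds with $t_k=0$ and $e_k=0$, so (5) fails at every inexact step. The proof therefore relies on the factor $1-\lambda_k$ introduced in [5]. It makes no assertion about the undamped DY method with inexact line searches.

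## 5 Sharpness and applications

### 5.1 Necessity of the Dini condition

The counterexample perturbs the spiral that Powell [16] found for the FR method on $\frac12\|x\|^2$. We prescribe the iterates and realize their gradients by corrections with disjoint supports. Liu et al. [17] use this interpolation device, with a similar separation argument, to study the DFP method under Hölder continuity of the Hessian.

**Theorem 3** *Let $\omega$ be a modulus with $\int_0^1\omega(t)t^{-1}dt=\infty$. Let $0<\delta<1/2$, $\delta<\sigma<1$ and $\eta\ge0$. There is $f\in C^2(\mathbb R^2)$ whose Hessian has modulus $\omega$ and satisfies $\frac12I\preceq\nabla^2f\preceq\frac32I$, together with a run of Algorithm 1 with $\beta_k=\beta_k^{\rm DY}$, such that*

$$\|g_{k+1}\|/\|g_k\|\to1.$$

*In particular, neither the gradients nor the iterates converge R-linearly. All line searches are exact, so this is also a run of the FR method.*

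*Proof* Identify $\mathbb R^2$ with $\mathbb C$, so that the inner product of $u$ and $v$ is $\operatorname{Re}(u\bar v)$. Put $\hat\omega=\omega/\omega(1)$. Let $b_1\in(0,1)$ be a small number, to be fixed in Step 3.

*Step 1: the sequences.* Set $v_1=1$, $\tau_1=0$ and $V_k=|v_k|$, and define

$$\tau_{k+1}=\frac{b_1^3}8\hat\omega(1/V_k),\qquad b_{k+1}=b_k+\frac{\tau_{k+1}}{b_k},\qquad v_{k+1}=v_k\Big(1+\frac{\mathrm i}{b_k}\Big).$$

Both $b_k$ and $V_k$ increase, $0\le\tau_k\le b_1^3/8$, and $V_{k+1}/V_k\le Q:=2/b_1$. Therefore

$$\sum_{k\ge1}\hat\omega(1/V_k)\ge\sum_{k\ge1}\hat\omega(Q^{1-k})\ge\frac1{\log Q}\int_0^1\frac{\hat\omega(t)}t\,dt=\infty.$$

Since $b_{k+1}^2\ge b_k^2+2\tau_{k+1}$, it follows that $b_k\to\infty$.

The inequality $(1+u)^4\le1+8u$ for $0\le u\le1/8$ gives

$$(b_{k+1}/b_k)^4\le1+b_k^{-2}=(V_{k+1}/V_k)^2.$$

Hence $b_k^2\le V_k$, and $V_k\to\infty$. Prescribe

$$x_k=\frac{\tau_k-1-\mathrm ib_k}{\bar v_k},\qquad g_1=-1,\qquad g_{k+1}=-\frac{\mathrm ib_k}{\bar v_k}.$$

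Then $x_k\to0$ and $g_k\to0$. The recursions give $x_{k+1}=(\tau_{k+1}-\mathrm ib_k)/\bar v_k$, and consequently

$$s_k=(1-\tau_k+\tau_{k+1})\frac{v_k}{V_k^2},\qquad |x_k|^2-|x_{k+1}|^2=\frac{(1-\tau_k)^2-\tau_{k+1}^2}{V_k^2}\ge\frac3{4V_k^2}.\tag{28}$$

*Step 2: separation.* We claim that

$$|x_j-x_k|\ge\frac1{16V_k}\qquad(j>k).\tag{29}$$

Let $N=\lceil b_k\rceil$. For $k\le l<k+N$, the angle between $v_l$ and $v_k$ is at most $(l-k)/b_k<1$. Also $V_l^2\le3V_k^2$: either $l=k$, or $b_k>1$ and $(1+b_k^{-2})^{l-k}<3$.

If $j\le k+N$, each of $s_k,\dots,s_{j-1}$ has a positive component along $v_k$. Thus $|x_j-x_k|\ge|s_k|\ge7/(8V_k)$.

If $j>k+N$, then (28) gives $|x_k|^2-|x_j|^2\ge N/(4V_k^2)$. On the other hand, $|x_k|+|x_j|\le2(1+b_k)/V_k\le4N/V_k$. Dividing gives $|x_k|-|x_j|\ge1/(16V_k)$, which proves (29).

*Step 3: the function.* Put $R_k=1/(48V_k)$ and $\zeta_k=g_k-x_k$. By (29), the balls $B(x_k,R_k)$ are pairwise disjoint. We have

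$$|\zeta_1|=b_1,\qquad |\zeta_{k+1}|=\tau_{k+1}/V_k,\qquad 1/V_k\le(96/b_1)R_{k+1}.$$

Concavity of $\hat\omega$ therefore gives

$$|\zeta_k|/R_k\le48^2\,b_1\,\hat\omega(R_k)\qquad(k\ge1).$$

Fix a smooth function $\chi$, supported in the unit ball and equal to one near the origin. Define

$$h_k(x)=\chi\Big(\frac{x-x_k}{R_k}\Big)\zeta_k^T(x-x_k),\qquad f(x)=\tfrac12|x|^2+\sum_{k\ge1}h_k(x).$$

The second and third derivatives of $h_k$ are $O(|\zeta_k|/R_k)$ and $O(|\zeta_k|/R_k^2)$. So there is a constant $C_\chi$, depending only on $\chi$, such that, with $\vartheta=C_\chi b_1$,

$$\|\nabla^2h_k\|\le\vartheta\,\hat\omega(R_k)\le\vartheta,$$

$$\|\nabla^2h_k(x)-\nabla^2h_k(y)\|\le\vartheta\,\hat\omega(R_k)\min\{1,|x-y|/R_k\}\le\vartheta\,\hat\omega(|x-y|).$$

The supports are disjoint and the $C^2$ norms of the $h_k$ tend to zero, so the series converges in $C^2$. Any two points meet at most two supports. Thus $\|\nabla^2f-I\|\le\vartheta$, and $\nabla^2f$ has modulus $2\vartheta\hat\omega$. Choose $b_1$ so small that

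$$2\vartheta\le\min\{1,\omega(1)\},\qquad \frac{1-\vartheta}{2(1+\vartheta)}\ge\delta.$$

Then $f$ has the required regularity, $\nabla f(x_k)=g_k$, and the minimizer is the origin.

*Step 4: the run.* We have $d_1/D_1=1=v_1$. Suppose that $d_k/D_k=v_k$. By (28), $s_k$ is a positive multiple of $d_k$. Since $\operatorname{Re}(g_{k+1}\bar v_k)=0$, the step is exact and satisfies the curvature condition. Furthermore,

$$f_k-f_{k+1}\ge\tfrac12(1-\vartheta)|s_k|^2,\qquad -g_k^Ts_k=y_k^Ts_k\le(1+\vartheta)|s_k|^2,$$

so the first condition of (1) holds too.

Exactness gives $\lambda_{k+1}=0$ and $\beta_{k+1}^{\rm new}=G_{k+1}^2/D_k$. Hence $D_{k+1}=G_{k+1}^2$ and

$$\frac{d_{k+1}}{D_{k+1}}=v_k-\frac{g_{k+1}}{G_{k+1}^2}=v_k\Big(1+\frac{\mathrm i}{b_k}\Big)=v_{k+1}.$$

By induction, the prescribed sequence is a run of Algorithm 1. Finally, $b_k\to\infty$ gives

$$\frac{G_{k+2}}{G_{k+1}}=\frac{1+\tau_{k+1}/b_k^2}{\sqrt{1+b_k^{-2}}}\to1,$$

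and $|x_k|\ge\frac23G_k$. □

### 5.2 Unconstrained optimization problems

**Corollary 1** *Let $f\in C^2(\mathbb R^n)$ have a locally Hölder continuous Hessian. All conclusions of Theorem 2 hold for every infinite run satisfying A1 in each of the following cases.*

*(a) $f$ is a Morse function, that is, its Hessian is nonsingular at every stationary point.*

*(b) $\|g(x)\|^2\ge2\mu(f(x)-\inf f)$ for some $\mu>0$ and all $x$. This includes strongly convex functions.*

*(c) The objective is $f(x)-u^Tx$, with A1 imposed on this function, and $u$ lies outside a Lebesgue null set that depends only on $f$.*

*Proof* Assumption A2 holds because $f$ is $C^2$ and $\Lambda$ is bounded. In cases (a) and (b), every stationary point is Dini regular. By Sard's theorem, the critical values of the $C^1$ map $g:\mathbb R^n\to\mathbb R^n$ form a null set. For $u$ outside this set, $f(x)-u^Tx$ is a Morse function, so (c) follows from (a). □

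### 5.3 Image restoration problems

The experiments in [5] use the following model of Cai, Chan and Morini [18]. Let $\mathcal N$ be the set of pixels marked as noisy in a rectangular image with observed values $y_{i,j}$. Let $\mathcal V_{i,j}$ be the set of horizontal and vertical neighbors of $(i,j)$ within the image. With $\varphi_\alpha(t)=\sqrt{t^2+\alpha}$ and $\alpha>0$, one minimizes

$$F_\alpha(\mathbf u)=\sum_{(i,j)\in\mathcal N}\Big(2\sum_{(m,l)\in\mathcal V_{i,j}\setminus\mathcal N}\varphi_\alpha(u_{i,j}-y_{m,l})+\sum_{(m,l)\in\mathcal V_{i,j}\cap\mathcal N}\varphi_\alpha(u_{i,j}-u_{m,l})\Big).$$

**Corollary 2** *If at least one pixel lies outside $\mathcal N$, then $F_\alpha$ has a unique minimizer. Every run of Algorithm 1 either stops there or converges to it R-linearly.*

*Proof* Each term of $F_\alpha$ is a positive multiple of $\varphi_\alpha$ composed with an affine function. Suppose that the linear parts of all these affine functions vanish at $\mathbf u$. Then $\mathbf u$ is constant on each connected component of $\mathcal N$. Each component is adjacent to a pixel outside $\mathcal N$, so $\mathbf u=0$.

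Since $\varphi_\alpha''>0$ and $\varphi_\alpha(t)\ge|t|$, the smooth function $F_\alpha$ therefore has a positive definite Hessian and bounded level sets. Corollary 1(a) applies. □

## 6 Conclusions

The weight $\lambda_k$ in the family of [5] turns line search errors into damping. Under the assumptions of [5], together with $C^2$ smoothness and a local PL inequality at the stationary accumulation points, this yields convergence of the whole sequence for every conjugate parameter and all weak Wolfe steps. Dini continuity of the Hessian near the limit gives a linear rate, and for $\delta<1/2$ no other modulus guarantees one. The linear factor obtained here may depend on the run, and no acceleration over steepest descent is claimed. Convergence of the iterates when some stationary accumulation point is not regular is left open.
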